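# Local Search for Consensus Clustering with Few Input Partitions: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus Clustering asks for a partition of an $m$-element set with minimum total Mirkin distance to $n$ input partitions. Dörnfelder, Guo, Komusiewicz, and Weller showed that deciding whether a partition can be improved within Mirkin distance $k$ is W[1]-hard, and asked whether bounding $n$ makes this problem fixed-parameter tractable. We show that it is polynomial-time solvable for $n\le 2$ and W[1]-hard for every fixed $n\ge 3$.

Our main result is that, for bounded $n$, the hardness disappears if the output may leave the neighborhood. In $2^{O(k(n+\log k))}\cdot m^{O(1)}$ time, one can compute a partition that is at least as good as every partition within Mirkin distance $k$ of a given one. For odd $n$, the same holds for the much larger neighborhood obtained by moving $k$ elements. Thus, for odd $n$, an optimal consensus can be found in this time whenever one lies within $k$ moves of a single input partition. Unless FPT = W[1], the result for moves extends to no even $n\ge4$, and neither neighborhood admits such a fixed-parameter algorithm for $n=O(\log m)$. The algorithm also applies to Cluster Editing on graphs that exclude a fixed induced star, such as unit disk graphs.

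*Keywords:* data clustering, median partition, permissive local search, fixed-parameter tractability, W[1]-hardness

## 1. Introduction

Consensus Clustering is the task of summarizing several clusterings of the same data by one. Two elements are *co-clustered* in a partition if they belong to the same cluster. The *Mirkin distance* $\operatorname{dist}(C,D)$ counts the pairs that are co-clustered in exactly one of the partitions $C$ and $D$.

> Consensus Clustering
> **Input:** A multi-set $\mathcal C=(C_1,\dots,C_n)$ of partitions of a set $S$ with $|S|=m$.
> **Task:** Find a partition $C$ of $S$ that minimizes $\operatorname{dist}(C,\mathcal C):=\sum_i\operatorname{dist}(C,C_i)$.

For $n\le2$ every input partition is optimal, whereas for $n=3$ the problem is APX-hard [2]. Nguyen [16] recently gave a randomized 1.21-approximation. Heuristics commonly take a starting partition and improve it by moving single elements [7].

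The problem is fixed-parameter tractable with respect to the average Mirkin distance between the solution and the inputs [1, 4], and the related Cluster Editing problem now has subexponential parameterized algorithms [8, 14]. The average distance, however, is small only under strong assumptions. One misplaced element between two clusters of size $m/2$ already changes $m-1$ pairs, and one poor input partition can dominate the average.

Dörnfelder et al. [4] therefore proposed to search around each input partition, since the optimum might be close to one of them. They showed that the following problem is W[1]-hard with respect to $k$, and closed their paper by asking whether it is fixed-parameter tractable for bounded $n$.

> Consensus Clustering with Mirkin-Local Search (CCML)
> **Input:** $\mathcal C$, a partition $C$ of $S$, and an integer $k$.
> **Question:** Is there a partition $D$ with $\operatorname{dist}(C,D)\le k$ and $\operatorname{dist}(D,\mathcal C)<\operatorname{dist}(C,\mathcal C)$?

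This is *strict* local search. In *permissive* local search [13, 15], the algorithm must return a better solution whenever the neighborhood contains one, but the returned solution may lie anywhere. Our algorithms give a stronger guarantee. They *dominate* the neighborhood, that is, they return a partition at least as good as each of its members. This is what the proposal of Dörnfelder et al. needs: if the neighborhood contains an optimum, then the output is optimal.

We also consider the *move distance* $\operatorname{mv}(C,D)$, the minimum number of elements whose deletion makes $C$ and $D$ equal. Deleting one element from each disagreeing pair shows that $\operatorname{mv}(C,D)\le\operatorname{dist}(C,D)$. Mirkin radius $k$ cannot change any cluster with more than $k+1$ elements, while $k$ moves can change clusters of any size.

We obtain the following classification for the parameter $k$. For a permissive problem, "W[1]-hard" means that a fixed-parameter algorithm would imply FPT = W[1].

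| Number of inputs | Strict, Mirkin | Permissive, Mirkin | Permissive, moves |
|---|---|---|---|
| $n\le2$ | polynomial | polynomial | polynomial |
| fixed odd $n\ge3$ | W[1]-hard | **FPT** | **FPT** |
| fixed even $n\ge4$ | W[1]-hard | **FPT** | W[1]-hard |
| $n=O(\log m)$ | W[1]-hard | W[1]-hard | W[1]-hard |

The FPT entries come from a deterministic algorithm that dominates the neighborhood in $2^{O(k(n+\log k))}\cdot m^{O(1)}$ time (Theorem 2). For fixed odd $n\ge 3$ this has two consequences. First, an optimal consensus can be computed in fixed-parameter time if it is within $k$ moves of one input, however far away the other inputs are. Second, a partition that no $k$ moves can improve can be *found* in fixed-parameter time, although *recognizing* such partitions is co-W[1]-hard.

The closest algorithmic work is by Garvardt et al. [10], who studied the move neighborhood for Cluster Editing. They proved W[1]-hardness results and gave a permissive algorithm for $k$ combined with the cluster vertex deletion number. Grüttemeier et al. [12] combine $k$ with the neighborhood diversity, and sparsity is a familiar source of tractable local search [5]. None of these restrictions follows from bounding $n$: for $n=3$, the pairs co-clustered by a majority can form the line graph of any bipartite graph. Gaspers et al. [11] separated strict from permissive local search for Vertex Cover on a restricted graph class and asked for further examples. Consensus Clustering with three arbitrary inputs is one.

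*Preliminaries.* We assume $k\ge1$ and $m\ge2$. Logarithms are binary. Let $\operatorname{co}(a,b)$ be the number of inputs that co-cluster $a$ and $b$, and define the *weight* $w(a,b):=2\operatorname{co}(a,b)-n$. For odd $n$, no weight is zero. The *value* $\operatorname{val}(P)$ of a partition $P$ is the total weight of its co-clustered pairs. Since
$$\operatorname{dist}(P,\mathcal C)=\sum_{\{a,b\}}\operatorname{co}(a,b)-\operatorname{val}(P),$$
the aim is to maximize the value. A pair is *positive* or *negative* according to the sign of its weight. We write $N[v]:=\{v\}\cup\{a: w(a,v)>0\}$ and $w(a,Y):=\sum_{b\in Y\setminus\{a\}}w(a,b)$. The cluster of $a$ in $P$ is $P(a)$.

We regard $P$ as having a supply of distinct empty clusters. A *move* $(a,Y)$ takes $a$ from its *source* $P(a)$ to a different, possibly empty, *target* $Y$. Its *gain* is
$$g(a,Y):=w(a,Y)-w(a,P(a)).$$
In a set $M$ of moves, the moved elements are always distinct, and $P^M$ denotes the result of performing all these moves.

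We have $\operatorname{mv}(P,D)\le k$ if and only if $D=P^M$ for some $M$ with $|M|\le k$. For the nontrivial direction, delete at most $k$ elements to make the partitions equal. Identify each cluster of $D$ that retains an element with that element's cluster in $P$, and identify the other clusters of $D$ with empty clusters.

If $M$ moves each of its elements $a$ from $X_a$ to $Y_a$, then
$$\operatorname{val}(P^M)-\operatorname{val}(P)=\sum_a g(a,Y_a)+\sum_{\{a,b\}}\kappa(a,b)\,w(a,b),\tag{1}$$
where the sums range over moved elements and, with $[\cdot]$ denoting an indicator,
$$\kappa(a,b):=[X_a=X_b]+[Y_a=Y_b]-[Y_a=X_b]-[X_a=Y_b].$$
Indeed, for two moved elements, the coefficient of $w(a,b)$ on the left is $[Y_a=Y_b]-[X_a=X_b]$, and the two gains contribute $[Y_a=X_b]+[X_a=Y_b]-2[X_a=X_b]$. All other pairs are counted correctly by the gains. Always $|\kappa(a,b)|\le2$. For two moves with a common source or a common target, $\kappa(a,b)\in\{1,2\}$.

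## 2. An Algorithm that Dominates the Neighborhood

The main idea is as follows. Suppose that many moves out of one cluster, or into one cluster, each lose little. With few input partitions and no zero weights, many of the moved elements must be pairwise positive. By (1), moving these elements together has a linear loss and a quadratic gain. The result may lie far outside the neighborhood, but it is at least as good as everything inside. If there is no such set of moves, then each cluster interacts with few others, and this permits an exhaustive search.

We work with arbitrary symmetric integer weights satisfying $|w(a,b)|\le W$, where $W\ge1$ is an integer, and the following condition.

**Definition 1.** *Let $\gamma\ge1$ be an integer. The weights are* $\gamma$-cohesive *if, given $v\in S$ and $A\subseteq N[v]$, one can find in polynomial time a set $B\subseteq A$ with $|B|\ge|A|/\gamma$ in which at most a $1/(6W)$ fraction of the pairs is not positive.*

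**Lemma 1.** *The weights of a Consensus Clustering instance are $2^n$-cohesive, with $W=n$.*

*Proof.* Group the elements $a\in A$ by the set of inputs in which $a$ lies in the cluster of $v$. Each such set contains more than $n/2$ inputs, and two elements of a group are co-clustered in all of them. Thus all pairs within a group are positive. Let $B$ be a largest group. □

For an integer $\sigma\ge1$, a *$\sigma$-bundle* for $P$ is a set of moves such that

- every move has gain at least $-\sigma$,
- all moves have the same source or all have the same target, and
- all moved elements lie in $N[v]$ for some $v\in S$.

**Lemma 2.** *Given $\gamma$-cohesive weights and a $\sigma$-bundle with at least $6\gamma\sigma$ moves, one can compute in polynomial time a partition of value at least $\operatorname{val}(P)+\sigma^2$.*

*Proof.* Apply Definition 1 to the moved elements, and perform the moves of the resulting set $B$. Let $b:=|B|\ge6\sigma$. In the second sum of (1), a positive pair contributes at least $1$ and any other pair at least $-2W$. This sum is therefore at least $(1-\frac16-\frac13)\binom b2=b(b-1)/4$. The value increases by at least
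$$\frac{b(b-1-4\sigma)}4\ge\frac{6\sigma(2\sigma-1)}4\ge\sigma^2.\qquad\square$$

*Description of the algorithm.* We first treat the move distance, assuming that the weights are $\gamma$-cohesive and nonzero. Let $\theta:=2Wk$. The current partition $P$ is initially the given partition $C$.

**Phase 1.** As long as some move has gain greater than $\theta$, perform it.

**Phase 2.** If, for some integer $\sigma\ge\theta$, there is a $\sigma$-bundle with at least $6\gamma\sigma$ moves, then output the partition given by Lemma 2 and stop.

Otherwise, call a move *cheap* if its gain is at least $-\theta$, and let $U$ be the set of elements that have a cheap move. An element $a$ is *attached* to a cluster $Y$ if $w(a,Y)\ge-2\theta$ and $N[a]\cap Y\neq\emptyset$. Two elements are *partners* if they form a positive pair and have cheap moves to a common, possibly empty, target.

Build an undirected graph $H$ on the nonempty clusters of $P$ by joining distinct clusters $X$ and $Y$ whenever

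- (E1) some $a\in X$ is attached to $Y$ and $(a,Y)$ is cheap, or
- (E2) some $a\in X$ has a partner in $Y$.

Call a partition $D$ *conforming* to $(H,U)$ if it arises from $P$ by moving at most $k$ elements of $U$, and if $P(a)$ and $P(b)$ are equal or adjacent in $H$ for every positive pair $\{a,b\}$ that $D$ co-clusters.

**Phase 3.** Using Lemma 6 below, output a partition at least as good as every conforming partition.

*Correctness of the algorithm.* Let $\operatorname{best}(P):=\max\{\operatorname{val}(D):\operatorname{mv}(P,D)\le k\}$.

**Lemma 3.** *No step of Phase 1 decreases $\operatorname{best}(P)$. After Phase 1, $\operatorname{best}(P)\le\operatorname{val}(P)+\theta^2$.*

*Proof.* Let a step perform $(a,Y)$ and yield $P'$. Let $P^M$, with $|M|\le k$, attain $\operatorname{best}(P)$. If $M$ moves $a$, then $P^M$ and $P'$ become equal when the elements of $M$ are deleted, so $\operatorname{mv}(P',P^M)\le k$. Otherwise, add $(a,Y)$ to $M$. The result is within $k$ moves of $P'$. By (1), its value exceeds that of $P^M$ by at least $g(a,Y)-2Wk>0$.

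After Phase 1, Equation (1) bounds the increase from at most $k$ moves by $k\theta+2W\binom k2\le3Wk^2\le\theta^2$. □

Hence, an output of Phase 2 has value at least $\operatorname{best}(C)$. The next lemma gives the same conclusion for Phase 3.

**Lemma 4.** *A partition that attains $\operatorname{best}(P)$ within $k$ moves of $P$ is conforming.*

*Proof.* Write the partition as $P^M$ with $|M|\le k$. By (1), omitting a move $(a,Y)$ from $M$ increases the value by at least $-g(a,Y)-\theta$. Thus every move in $M$ is cheap.

Let $\{a,b\}$ be a positive pair that is co-clustered in $P^M$ but not in $P$. One of its elements, say $a$, is moved, to some target $Y$. If $b$ is also moved, then $a$ and $b$ are partners and (E2) applies. Otherwise $b\in Y$. Moving $a$ to an empty cluster gains at most $\theta$, so $w(a,P(a))\ge-\theta$. Since $(a,Y)$ is cheap, $w(a,Y)\ge-2\theta$. Hence $a$ is attached to $Y$ and (E1) applies. □

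*Running time analysis.* The central step is to bound the degree of $H$. Let $\lambda:=18\gamma\theta^2$ and $L:=\lambda(1+\log m)$.

**Lemma 5.** *If the algorithm reaches Phase 3, then the following hold.*

*(a) Every cluster contains at most $\lambda$ elements of $U$.*

*(b) For every cluster $Y$, at most $\lambda$ elements are attached to $Y$ and have a cheap move to $Y$.*

*(c) Every element is attached to at most $L$ clusters.*

*(d) Every element has at most $2\lambda L$ partners.*

*Consequently, $H$ has maximum degree at most $4\lambda^2L$.*

*Proof.* Since Phase 2 did not stop, every $\sigma$-bundle with $\sigma\ge\theta$ has fewer than $6\gamma\sigma$ moves. As in the proof of Lemma 4, $w(a,P(a))\ge-\theta$ for all $a$, and $w(a,Y)\ge-2\theta$ for every cheap move $(a,Y)$. In particular, every element is attached to its own cluster.

Suppose that $w(a,Y)\ge-2\theta$, and let $p:=|N[a]\cap Y|$. Because no weight is zero, $w(a,Y)\le Wp-(|Y|-p)$. Hence $|Y|\le(W+1)p+2\theta\le\theta(p+2)$, and so
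$$|N[a]\cap Y|\ge\frac{|Y|}{3\theta}\ \text{ if $a$ is attached to $Y$,}\qquad |Y|\le2\theta\ \text{ otherwise.}\tag{2}$$
This is the only use of the assumption that the weights are nonzero.

(a) and (b). Fix a nonempty cluster $Y$, and let $A$ be the set to be counted. Choose a cheap move for each element of $A$, with source $Y$ in (a) and with target $Y$ in (b). For each $v\in Y$, the moves of $A\cap N[v]$ form a $\theta$-bundle. All elements of $A$ are attached to $Y$, so (2) gives
$$|A|\cdot\frac{|Y|}{3\theta}\le\sum_{a\in A}|N[a]\cap Y|=\sum_{v\in Y}|A\cap N[v]|\le6\gamma\theta\,|Y|.$$
Thus $|A|\le\lambda$.

(c). Fix $a$ and an integer $j$ with $0\le j\le\log m$. Suppose that $a$ is attached to $q$ clusters of size in $[2^j,2^{j+1})$. By (2), they contain at least $q2^j/(3\theta)$ elements of $N[a]$. Each such element $b$ has $w(b,P(b))\le W2^{j+1}\le\theta2^j$. Moving these elements to one empty cluster is thus a $(\theta2^j)$-bundle. It follows that $q2^j/(3\theta)\le6\gamma\theta2^j$, that is, $q\le\lambda$. Now sum over $j$.

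(d). Fix $a$. For each of the at most $L$ targets to which $a$ is attached, the cheap moves of elements of $N[a]$ to this target form a $\theta$-bundle. These targets account for at most $6\gamma\theta L\le\lambda L$ partners.

Any further partner $b$ shares with $a$ a target $Y$ to which $a$ is not attached. Then $|Y|\le2\theta$ by (2), and
$$w(b,P(b))\le w(b,Y)+\theta\le2W\theta+\theta\le2\theta^2.$$
Moving all these further partners to one empty cluster is a $(2\theta^2)$-bundle, so there are at most $12\gamma\theta^2\le\lambda$ of them.

Finally, consider a cluster $X$. By (a) and (c), its elements create at most $\lambda L$ edges of type (E1). By (b), elements outside $X$ create at most $\lambda$ such edges at $X$. By (a) and (d), at most $2\lambda^2L$ edges at $X$ have type (E2). The total is at most $4\lambda^2L$. □

Phase 3 uses random separation [3], derandomized by hashing modulo primes [9]. Since the output may leave the neighborhood, all separated components can be improved at once.

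**Lemma 6.** *Let $P$ be a partition, $H$ any graph on its nonempty clusters, $U\subseteq S$, and $\Delta\ge1$. Suppose that $H$ has maximum degree at most $\Delta$ and that every cluster contains at most $\Delta$ elements of $U$. Then a partition at least as good as every partition conforming to $(H,U)$ can be computed with $(2k\Delta\log m)^{O(k)}\cdot m^{O(1)}$ arithmetic operations.*

*Proof.* Number the nonempty clusters with distinct integers from $\{1,\dots,m\}$. Let $q:=\lfloor4k^2\Delta\log m\rfloor+1$. For each of the first $q$ primes $p$ and each set $I$ of at most $2k$ residues modulo $p$, build a candidate as follows.

Call a cluster *red* if the residue of its number lies in $I$. Consider each connected component of the red subgraph of $H$ that has at most $2k$ clusters. Try all ways of moving at most $k$ of its elements from $U$ to its clusters or to $k$ empty clusters reserved for this component. Keep the best way, which may be to move nothing. Perform the chosen moves in all these components simultaneously.

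Output the best candidate. The primes are $O(q^2)$, and each component requires at most $(6k^2\Delta+1)^k$ trials. This gives the time bound.

Now let $D=P^M$ be conforming, where $M$ moves at most $k$ elements of $U$. Let $T$ be the set of nonempty sources and targets of $M$, and let $T'$ be the set of their neighbors outside $T$. Then $|T|\le2k$ and $|T'|\le2k\Delta$. Consider the product of all $|i-j|$, where $i$ numbers a cluster of $T$ and $j$ a cluster of $T'$. It is at most $m^{4k^2\Delta}$ and thus has fewer than $q$ prime divisors. Take one of the first $q$ primes that does not divide it, and let $I$ consist of the residues of $T$. Then all of $T$ and none of $T'$ is red, so each component of $H[T]$ is a red component.

Let $Z_1,\dots,Z_r$ be the element sets of the components of $H[T]$. The clusters of $P$ outside $T$ are also clusters of $D$. Since $D$ is conforming, it co-clusters no positive pair between different sets $Z_i$. Splitting its clusters along these sets therefore does not decrease its value.

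The restriction of $D$ to $Z_i$ is among the trials for that component, with targets outside $Z_i$ replaced by empty clusters. On all remaining clusters, the candidate is at least as good as $P$. Hence the candidate is at least as good as $D$. □

**Theorem 1.** *Let the weights be $\gamma$-cohesive integers of absolute value at most $W$. Given a partition $C$ and $k\ge1$, one can compute in $(2\gamma Wk)^{O(k)}\cdot m^{O(1)}$ time*

*(a) a partition at least as good as every $D$ with $\operatorname{mv}(C,D)\le k$, provided that no weight is zero;*

*(b) a partition at least as good as every $D$ with $\operatorname{dist}(C,D)\le k$, with zero weights allowed.*

*Proof.* (a). Correctness follows from Lemmas 2, 3, 4, and 6. Phase 1 has at most $m^2$ steps, since each increases the value by more than $2W$. Phase 2 takes polynomial time: for each $v$, each $\sigma$ with $\theta\le\sigma\le m$, and each source or target, collect one eligible move for every element of $N[v]$ that has one.

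By Lemma 5, Lemma 6 applies with $\Delta=4\lambda^2L$. Phase 3 thus takes $(2\gamma Wk\log m)^{O(k)}\cdot m^{O(1)}$ time. The factor $(\log m)^{O(k)}$ is $k^{O(k)}$ if $\log m\le k^2$. Otherwise it is $2^{O(\sqrt{\log m}\,\log\log m)}=O(m)$.

(b). Let $P:=C$ and $\sigma:=Wk$. Call a cluster *small* if it has at most $k+1$ elements, and let $U$ be the union of the small clusters. Consider any $D$ with $\operatorname{dist}(C,D)\le k$. Its value is at most $\operatorname{val}(C)+\sigma$. Every cluster of $C$ that is not small is a cluster of $D$, because splitting or enlarging it changes more than $k$ pairs. Hence $D$ arises by moving at most $k$ elements of $U$.

For every $v$, moving $N[v]\cap U$ to one empty cluster is a $\sigma$-bundle. If one of these bundles has at least $6\gamma\sigma$ moves, then Lemma 2 gives the required partition. Otherwise, let $H$ join two small clusters whenever there is a positive pair between them. Every $D$ as above conforms to $(H,U)$, and Lemma 6 applies with $\Delta=6\gamma\sigma(k+1)$. □

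Together with Lemma 1, this yields the main result.

**Theorem 2.** *Given a Consensus Clustering instance, a partition $C$, and $k\ge1$, one can compute in $2^{O(k(n+\log k))}\cdot m^{O(1)}$ time a partition $C^*$ such that $\operatorname{dist}(C^*,\mathcal C)\le\operatorname{dist}(D,\mathcal C)$ for all $D$ with $\operatorname{dist}(C,D)\le k$. If $n$ is odd, then the same can be achieved for all $D$ with $\operatorname{mv}(C,D)\le k$.*

**Corollary 1.** *Let "distance" mean Mirkin distance, or move distance if $n$ is odd. In $2^{O(k(n+\log k))}\cdot m^{O(1)}$ time one can compute*

*(a) a partition that is optimal whenever some optimal partition is within distance $k$ of some input partition;*

*(b) a partition that is at least as good as a given one and has no better partition within distance $k$.*

*Proof.* For (a), apply Theorem 2 to every input partition and return the best result. For (b), apply it repeatedly, replacing the current partition as long as the output is strictly better. The objective is an integer between $0$ and $nm^2$, which bounds the number of rounds. □

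**Corollary 2.** *For Cluster Editing on $m$-vertex graphs without an induced $K_{1,h}$, a clustering at least as good as every clustering within $k$ moves of a given one can be computed in $2^{O(k(h+\log k))}\cdot m^{O(1)}$ time. This covers claw-free graphs ($h=3$) and unit disk graphs ($h=6$).*

*Proof.* Give weight $1$ to edges and $-1$ to non-edges. A partition $P$ then requires $|E|-\operatorname{val}(P)$ edge modifications. By Theorem 1(a), it suffices to show that the weights are $6^h$-cohesive.

Let $A\subseteq N[v]$. While some $a\in A$ has more than $(|A|-1)/6$ non-neighbors in $A\setminus\{a\}$, replace $A$ by these non-neighbors. Each round keeps at least a sixth of $A$. The chosen vertices are pairwise nonadjacent neighbors of $v$, so there are fewer than $h$ rounds. At the end, at most a sixth of the pairs are non-edges. □

## 3. Hardness of Strict Local Search

Our reductions start from Multicolored Clique. Here one is given a graph $G=(V,E)$ whose vertices are divided into independent sets $V_1,\dots,V_K$, and asks for a clique of size $K$. This is W[1]-hard with respect to $K$ [6]. By adding classes that consist of one universal vertex, we may assume that $K\ge7$, $K\equiv3\pmod 4$, and $V_1=\{z\}$. We write $ij$ for an unordered pair of classes and $E_{ij}$ for the set of edges between them. We may assume that every $E_{ij}$ is nonempty.

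All three reductions simulate the following game. The *sites* are the vertices and edges of $G$. There are two kinds of *tokens*.

- For each $v\in V_i$ and $j\ne i$, there is a *vertex token* $t_{v,j}$. It is *allowed* at its *home* $v$ and at the edges of $E_{ij}$ incident with $v$.
- For each pair $ij$, there is an *anchor*, which is allowed at all edges of $E_{ij}$.

Thus, exactly three tokens are allowed at each edge. Let $c:=(K-5)/2$. The *reward* $r(t)$ is $1$ for anchors, $c+2$ for $t_{z,2}$, and $c$ for all other vertex tokens. All rewards are odd and positive.

A *placement* puts each token at an allowed site. Its *score* is the number of token pairs that share a site, plus the rewards of all tokens placed at edges. The *initial placement* has every vertex token at home and each anchor at an arbitrary fixed allowed edge.

**Lemma 7.** *If $G$ has no clique of size $K$, then the initial placement has maximum score. Otherwise it does not, and some placement of maximum score has at most $2K^2$ tokens at edges and differs from the initial placement only in these tokens.*

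*Proof.* Consider a placement in which $y_v$ tokens of each vertex $v$ are away from home. The pairs lost at $v$, together with a reward of $c$ for each of these tokens, contribute
$$cy_v-\binom{K-1}2+\binom{K-1-y_v}2=-\frac32y_v-\frac{y_v(K-1-y_v)}2.$$
For an edge $e$, let $\operatorname{loss}(e)$ be $3/2$ times the number of vertex tokens at $e$, minus the number of token pairs at $e$. Its values are as follows.

| Vertex tokens at $e$ | 0 | 1 | 2 |
|---|---|---|---|
| with the anchor | 0 | 1/2 | 0 |
| without the anchor | 0 | 3/2 | 2 |

The score exceeds the initial score by
$$2\,[t_{z,2}\text{ is away from home}]-\sum_v\frac{y_v(K-1-y_v)}2-\sum_e\operatorname{loss}(e).\tag{3}$$
This is at most $2$. Given a clique of size $K$, put all three allowed tokens at each of its edges and leave the other vertex tokens at home. Then (3) equals $2$, and $3\binom K2\le2K^2$ tokens are at edges.

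Conversely, suppose that (3) is positive. Then $t_{z,2}$ is away from home and the two sums total less than $2$. A vertex with $0<y_v<K-1$ would contribute at least $(K-2)/2>2$. Hence every vertex has $y_v=0$ or $y_v=K-1$. Call it *active* in the latter case, and let $x_i$ be the number of active vertices in $V_i$. We have $x_1=1$.

If $x_i=1\ne x_j$, then some edge of $E_{ij}$ carries exactly one vertex token and has loss at least $1/2$. Unless all $x_i$ equal $1$, there are at least $K-1$ such pairs $ij$, with total loss at least $3$. Thus each class has exactly one active vertex.

Consequently, each $E_{ij}$ carries exactly two vertex tokens. If they were at different edges, these edges would have total loss at least $1/2+3/2=2$. The active vertices are therefore pairwise adjacent. □

We now construct a CCML instance with $n\in\{3,4\}$. Every element has a *position*, consisting of a row and a column. Several elements may share a position. The inputs are the partition into rows, the partition into columns, and $n-2$ copies of $\{S\}$.

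Let $\eta:=1$ for $n=3$ and $\eta:=0$ for $n=4$, and halve all weights if $n=4$. Two elements whose positions agree in $0$, $1$, or $2$ coordinates then have weight $-\eta$, $1$, or $2+\eta$, respectively.

Each token is an element. For $v\in V_i$, the token $t_{v,j}$ has position $(v,ij)$. The anchor of $ij$ has position $(ij,ij)$. Two tokens allowed at a common site agree in exactly one coordinate. Let $s$ be a sufficiently large constant multiple of $K^4$. Each site also has *static* elements:

- A vertex $v$ has $(3-2\eta)s-c$ elements at $(v,v)$.
- An edge $e=\{u,v\}\in E_{ij}$ has $2s$ elements at $(e,ij)$ and $s$ elements at each of $(u,e)$, $(v,e)$, and $(ij,e)$.
- An edge $e\in E_{12}$ has, in addition, $\eta$ elements at $(e,12)$ and $2-\eta$ elements at $(z,e)$.

A placement defines a partition with one cluster per site, containing the static elements of the site and the tokens placed there. All these clusters have between $s/2$ and $6s$ elements. Let $C$ be the partition of the initial placement, and let $k:=24K^2s$.

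The idea is that the radius permits only $O(K^2)$ moves, too few to recover the loss from a move that breaks the rules of the game.

**Theorem 3.** *For every fixed $n\ge3$, CCML is W[1]-hard with respect to $k$. The same holds with the move distance in place of the Mirkin distance as the radius.*

*Proof.* Adding both $\{S\}$ and the partition into singletons to the inputs changes no weight. It therefore suffices to consider $n\in\{3,4\}$.

A vertex token has total weight $(3-2\eta)s-c$ to the static elements of its home. A token has total weight $2s+s-2\eta s=(3-2\eta)s$ to those of an allowed edge, not counting the additional elements for $E_{12}$. These contribute $2$ for $t_{z,2}$ and $\eta-\eta(2-\eta)=0$ for the other two allowed tokens. Since anchors are always at edges, the value of the partition of a placement is its score plus a constant.

We claim that $G$ has a clique of size $K$ if and only if $(\mathcal C,C,k)$ is a yes-instance.

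"$\Rightarrow$": By Lemma 7, moving at most $2K^2$ tokens improves $C$. Every changed pair contains a moved token, and each token lies in at most $12s$ changed pairs. The Mirkin distance is thus at most $k$.

"$\Leftarrow$": Let $D$ be better than $C$ with $\operatorname{dist}(C,D)\le k$. Delete all elements that lie in at least $s/4$ disagreeing pairs. There are at most $8k/s=192K^2$ of them. We show that $C$ and $D$ agree on any two remaining elements $a$ and $b$.

If $C(a)=C(b)$, then fewer than $s/2$ elements of this cluster are separated from $a$ or from $b$ in $D$. Some element therefore lies in both $D(a)$ and $D(b)$, so $D(a)=D(b)$. If $C(a)\ne C(b)$ but $D(a)=D(b)$, then every element of $C(a)$ forms a disagreeing pair with $a$ or with $b$. This contradicts $|C(a)|\ge s/2$. Hence $D=C^M$ for some $M$ with $|M|\le192K^2$.

Call a move *legal* if it takes a token to an allowed site. Summing the weights above gives the following values for $C$, up to additive errors of $O(K)$.

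| Element $a$ | $w(a,C(a))$ | Upper bound on $w(a,Y)$ for an illegal move $(a,Y)$ |
|---|---|---|
| token | $(3-2\eta)s$ | $(2-2\eta)s$ |
| at $(e,ij)$ | $(4-\eta)s$ | $(2-2\eta)s$ |
| at $(v,e)$ or $(ij,e)$ | $(4-\eta)s$ | $(3-2\eta)s$ |
| at $(v,v)$ | $(6-3\eta)s$ | $s$ |

To verify the last column, note that an illegal edge target shares at most one of the row and the column of $a$. Sharing the column gives $(2-3\eta)s$, and sharing the row gives $(1-4\eta)s$. An illegal vertex target shares a coordinate with $a$ only if $a$ is at $(v,e)$ and the target is $v$, which gives $(3-2\eta)s$. All other targets give at most $0$. Tokens and the small adjustments to the numbers of static elements are covered by the error term.

Thus an illegal move has gain at most $-s+O(K)$, and a legal move has gain at most $O(K)$. If $M$ contained an illegal move, then (1) would give
$$\operatorname{val}(D)-\operatorname{val}(C)\le-s+O(K^4)<0,$$
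because the hidden constant does not depend on $s$. Hence $D$ is the partition of a placement with a higher score than the initial one. By Lemma 7, $G$ has a clique of size $K$.

The same proof works for move radius $2K^2$. □

Three inputs are necessary for this hardness result.

**Proposition 1.** *For $n\le2$, CCML can be solved in polynomial time.*

*Proof.* By duplicating the input if necessary, assume $n=2$. The positive pairs are exactly the pairs of *twins*, that is, elements co-clustered in both inputs. Let $D$ be better than $C$ with $\operatorname{dist}(C,D)\le k$.

*Case 1: $D$ co-clusters twins $a\in X$ and $b\in Y$ from different clusters of $C$.* Every other element of $X\cup Y$ forms a disagreeing pair with $a$ or $b$, so $|X|+|Y|-1\le k$. Each of the moves $(a,Y)$ and $(b,X)$ changes exactly $|X|+|Y|-1$ pairs. Their gains sum to $2w(a,b)>0$, so one of them is an improvement within the radius.

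*Case 2: otherwise.* The common refinement of $C$ and $D$ is also an improvement within the radius. Hence some cluster $X$ of $C$ has a subset $A$ such that the total weight between $A$ and $X\setminus A$ is negative and $|A|\cdot|X\setminus A|\le k$. We may assume that $|A|\le|X|/2$. Divide $A$ into classes of twins. Some class $A'$ has negative total weight to $X\setminus A$, and it has no positive pair with $A\setminus A'$. Splitting $A'$ from $X$ is therefore an improvement, and it changes at most $k$ pairs.

It thus suffices to test all single moves and all splits of a set of twins from its cluster. Twins in the same cluster are interchangeable, so polynomially many tests suffice. □

## 4. Hardness of Permissive Local Search

We now show that Theorem 2 needs both its parity condition and a restriction on $n$. In both constructions, every optimal partition corresponds to a placement, and the value of the partition of a placement is its score plus a constant. By Lemma 7, the initial partition is then either globally optimal or improvable within a small radius, depending on whether $G$ has a clique of size $K$. A permissive algorithm distinguishes these cases.

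**Theorem 4.** *For every fixed even $n\ge4$, permissive local search with move radius $k$ has no $f(k)\cdot m^{O(1)}$-time algorithm, unless* FPT = W[1].

*Proof.* As before, it suffices to consider $n=4$. Elements again have positions, and the tokens have the same positions as in Section 3. Let $\tau$ be the number of tokens, and let $R:=K+\tau+2$.

Every site $x$ receives a new row and a new column, both called $\bar x$. Its static elements are a *core* of $s$ elements at $(\bar x,\bar x)$, one *guard* at $(\bar x,\bar x)$, and the following *satellites*.

- A vertex $v$ has $2R$ satellites at $(v,\bar v)$.
- An edge $e\in E_{ij}$ has $R$ satellites at $(\bar e,ij)$. For each token $t$ allowed at $e$, it also has $R+r(t)$ satellites in the row of $t$ and in column $\bar e$.

The four inputs are the rows, the columns, $\{S\}$, and the partition in which the guards are singletons and all other elements form one cluster. After halving, the weight of a pair is the number of coordinates in which it agrees, minus $1$ if it contains a guard. Choose $s\ge2$ larger than the sum of the absolute weights of all pairs without a core element. This sum does not depend on $s$, so the construction has polynomial size.

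A core element has weight $2$ to the other elements of its core, weight $1$ to its guard and satellites, and weight $-1$ to the other guards. Its remaining weights are $0$. Hence the contribution of the pairs meeting a core is maximal if the static elements of each site are together and different sites are apart.

Any other partition loses at least $s$ on these pairs: it splits a core, separates a guard or satellite from its intact core, or joins an intact core with a foreign guard. By the choice of $s$, such a partition is not optimal.

The total weight of a token $t$ to the static elements of a site is $2R-1$ at its home, $2R-1+r(t)$ at an allowed edge, and at most $R+K$ elsewhere. Weights between tokens are $0$ or $1$. Since $R+K+\tau<2R-1$, an optimal partition has every token at an allowed site.

Thus every optimal partition corresponds to a placement, and the value of the partition of any placement is its score plus a constant. Start from the initial placement with $k:=2K^2$ and apply Lemma 7. □

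Theorem 2 remains a fixed-parameter algorithm for $k$ alone if $n\le(\log m)/h(m)$, where $h$ is any computable, nondecreasing, unbounded function. Indeed, either $k\le h(m)$ and $2^{O(nk)}$ is polynomial in $m$, or $m$ is bounded in terms of $k$. The next theorem shows that this range cannot be extended to $n=O(\log m)$.

**Theorem 5.** *For odd $n=O(\log m)$, permissive local search has no $f(k)\cdot m^{O(1)}$-time algorithm for either distance, unless* FPT = W[1]. *The same holds for computing an optimal partition under the promise that one lies within Mirkin distance $k$ of an input partition.*

*Proof.* The elements are the tokens and, for each edge $e$ and each token $t$ allowed at $e$, a *port* $p_{e,t}$. The *star* of $t$ consists of $t$ and its ports. Let $Q$ be the partition whose clusters are the sets of tokens with a common home, the port triples of the edges, and the single anchors.

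Let $\ell:=\lceil6\log m\rceil$. We may assume $\ell\ge10K$, since otherwise the size of $G$ is bounded in terms of $K$. Assign to the ports binary words of length $\ell$ with pairwise Hamming distance at least $\ell/4$. Greedy selection does this in polynomial time: each chosen word excludes at most $2^{0.82\ell}$ words, and $2^{0.18\ell}\ge m$.

The inputs are the following, where unmentioned elements are singletons.

1. There are $\ell$ copies of $Q$.
2. For each of the $\ell$ coordinates and each bit $b$, one partition clusters every token with those of its ports whose word has bit $b$ in this coordinate.
3. For each $j=1,\dots,K$, one partition has as clusters the stars of the tokens $t$ with $j\le(1+r(t))/2$.
4. There are $\ell+K+1$ copies of $\{S\}$.

Then $n=4\ell+2K+1$ is odd and $O(\log m)$. A pair co-clustered in $x$ partitions of the first three groups has weight $2x-2\ell+1$. Thus pairs within a cluster of $Q$ have weight $1$, and a token $t$ has weight $2+r(t)$ to each of its ports. Every other pair has $x\le3\ell/4+K$ and hence weight less than $-K$.

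Consider an optimal partition. The positive weights at a port sum to at most $c+6\le K$. Hence no cluster contains a negative pair involving a port, since isolating that port would be an improvement. In a cluster without ports, the positive weights at a token sum to at most $K-2$, so such a cluster has no negative pair either. Every cluster is therefore a subset of a cluster of $Q$, or a token paired with one of its ports.

The unpaired elements of a cluster of $Q$ stay together, since their mutual weights are positive. Moreover, every anchor is paired, because pairing it gains $3$ and loses at most $2$.

A placement defines a partition of this form, in which $t$ is paired with $p_{e,t}$ exactly when $t$ is at $e$. By the above, every optimal partition arises in this way. An edge carrying $j\in\{0,1,2,3\}$ tokens contributes their rewards plus
$$2j+\binom{3-j}2=3+\binom j2.$$
The value is therefore the score plus $3|E|$.

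Let $k:=12K^3$. If two placements differ in at most $2K^2$ tokens, then their partitions become equal after deleting these tokens and their old and new ports. These are at most $6K^2$ elements, and all clusters have at most $K$ elements. The Mirkin distance, and hence the move distance, is thus at most $k$. Lemma 7 now proves the first statement.

By the same lemma, some optimal placement has at most $2K^2$ tokens at edges, whether or not $G$ has a clique of size $K$. Its partition is within Mirkin distance $k$ of the input $Q$. The promise therefore always holds, and comparing the optimal value with the initial value decides Multicolored Clique. □

## 5. Conclusion

For a bounded number of inputs, the strategy of searching near each input partition can be carried out in fixed-parameter time, even though the strict local search problem is W[1]-hard from three inputs on. For the move distance, the strategy works for every fixed odd number of inputs, while ties make permissive search from an arbitrary starting partition hard for every even $n\ge4$.

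The constants in our running time are large, and we make no claim about practical performance. Phase 2, however, takes polynomial time and could be tested as an addition to single-move heuristics. Two theoretical questions remain. Can the factor $k^{O(k)}$ be replaced by $2^{O(k)}$ for fixed $n$? And does Theorem 4 still hold if the starting partition must be one of the inputs?

## References

[1] N. Betzler, J. Guo, C. Komusiewicz, and R. Niedermeier. Average parameterization and partial kernelization for computing medians. *Journal of Computer and System Sciences*, 77(4):774–789, 2011.

[2] P. Bonizzoni, G. Della Vedova, R. Dondi, and T. Jiang. On the approximation of correlation clustering and consensus clustering. *Journal of Computer and System Sciences*, 74(5):671–696, 2008.

[3] L. Cai, S. M. Chan, and S. O. Chan. Random separation: A new method for solving fixed-cardinality optimization problems. In *Proceedings of IWPEC 2006*, pages 239–250. Springer, 2006.

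[4] M. Dörnfelder, J. Guo, C. Komusiewicz, and M. Weller. On the parameterized complexity of consensus clustering. *Theoretical Computer Science*, 542:71–82, 2014.

[5] M. R. Fellows, F. V. Fomin, D. Lokshtanov, F. Rosamond, S. Saurabh, and Y. Villanger. Local search: Is brute-force avoidable? *Journal of Computer and System Sciences*, 78(3):707–719, 2012.

[6] M. R. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1):53–61, 2009.

[7] V. Filkov and S. Skiena. Integrating microarray data by consensus clustering. *International Journal on Artificial Intelligence Tools*, 13(4):863–880, 2004.

[8] A. Firbas and M. Sorge. Cluster Editing in subexponential fixed-parameter time. arXiv:2611.27956, 2026.

[9] M. L. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *Journal of the ACM*, 31(3):538–544, 1984.

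[10] J. Garvardt, N. Morawietz, A. Nichterlein, and M. Weller. Graph clustering problems under the lens of parameterized local search. In *Proceedings of IPEC 2023*, LIPIcs, pages 20:1–20:19, 2023.

[11] S. Gaspers, E. J. Kim, S. Ordyniak, S. Saurabh, and S. Szeider. Don't be strict in local search! In *Proceedings of AAAI 2012*. arXiv:1208.1688.

[12] N. Grüttemeier, N. Morawietz, and F. Sommer. Fantastic flips and where to find them: A general framework for parameterized local search on partitioning problems. In *Proceedings of WADS 2025*. arXiv:2506.24001.

[13] A. Krokhin and D. Marx. On the hardness of losing weight. *ACM Transactions on Algorithms*, 8(2):19:1–19:18, 2012.

[14] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[15] D. Marx and I. Schlotter. Stable assignment with couples: Parameterized complexity and local search. *Discrete Optimization*, 8(1):25–40, 2011.

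[16] T.-L. Nguyen. Consensus clustering: Online and fully dynamic. arXiv:2612.11343, 2026.
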